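\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate,geometry}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{On the underdispersed limit of Conway--Maxwell--Poisson distributions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Huang's theorem that a Conway--Maxwell--Poisson distribution with fixed mean $\mu$ concentrates on $\floor{\mu}$ and $\ceil{\mu}$ as its dispersion parameter tends to infinity. At each integer threshold, the expected shortfall and the expected excess have a fixed difference and a product that tends to zero. This determines their limits, and hence the limiting distribution. The argument does not need to locate the implicitly defined rate parameter, and it treats integer and non-integer means together. Three implications follow: the exact order of convergence in total variation, Huang's bounds on the rate parameter, and convergence of the variance to its least possible value.
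\end{abstract}

\end{frontmatter}

\section{Introduction}

The Conway--Maxwell--Poisson (CMP) family is widely used for counts that are more or less variable than a Poisson model allows \citep{SMKBB:2005}. A CMP variable $Y$ with rate $\lambda \ge 0$ and dispersion $\nu > 0$ has probabilities
\[
p_y = P(Y=y) = \frac{1}{Z(\lambda,\nu)}\frac{\lambda^y}{(y!)^\nu} \ , \quad y = 0,1,2,\ldots,
\]
where $Z(\lambda,\nu)$ makes them sum to one. In particular,
\begin{equation}
\lambda\, p_{y-1} = y^\nu p_y \ , \quad y = 1,2,3,\ldots \ .
\label{eq:rec}
\end{equation}

When $\lambda$ is held fixed and $\nu\to\infty$, the limit is a Bernoulli distribution \citep{SMKBB:2005}. The mean parametrization of \citet{Huang:2017} instead takes $\lambda=\lambda(\mu,\nu)$ to be the unique rate for which $E(Y)=\mu$.\footnote{The mean is continuous in $\lambda$ and vanishes at $\lambda=0$. Its derivative in $\log\lambda$ is ${\rm Var}(Y)>0$. It tends to infinity with $\lambda$, because $p_y\le (y+1)^\nu/\lambda$ for each $y$.} \citet[Proposition 1]{Huang:2020} found the limit in this parametrization, and the purpose of this note is to prove his result more simply.

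\begin{proposition}[Huang]
\label{prop:1}
Fix $\mu\ge 0$, put $\Delta=\mu-\floor{\mu}$, and let $Y$ be CMP with mean $\mu$ and dispersion $\nu$. Then, as $\nu\to\infty$,
\begin{enumerate}[(i)]
\item $P(Y=\mu)\to 1$ if $\mu$ is an integer;
\item $P(Y=\floor{\mu})\to 1-\Delta$ and $P(Y=\ceil{\mu})\to\Delta$ otherwise.
\end{enumerate}
\end{proposition}

No integer-valued distribution with mean $\mu$ has a smaller variance than this limit. \citet[Section IV~B]{DAG:2018} had earlier described this minimum variance and observed, without proof, that $\nu$ diverges as it is approached.

The only earlier proof known to us is that of \citet{Huang:2020}.\footnote{Comparisons are with the arXiv text. We have not seen the text of the later article \citet{Huang:2023}.} It first locates $\lambda(\mu,\nu)$ by finding the sign of an infinite series at four trial rates, two for integer means and two for non-integer means. Each series is cut into three parts, which are controlled using digamma inequalities and a factorial estimate. We replace all of this by one inequality that holds for every rate. Write $x_+=\max(x,0)$, and for each integer $m\ge0$ let
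\[
L_m = E\,(m-Y)_+ \quad\text{and}\quad U_m = E\,(Y-m)_+
\]
be the expected shortfall below $m$ and the expected excess above $m$.

\begin{lemma}
\label{lem:1}
For all $\lambda\ge0$, $\nu\ge1$ and integers $m\ge0$,
\[
L_m U_m \le \varepsilon_m := m(m+1)\left(\frac{m}{m+1}\right)^{\nu} .
\]
\end{lemma}

Thus the product $L_mU_m$ tends to zero while the difference $L_m-U_m=m-\mu$ stays fixed, which leaves only one possible limit for $L_m$. The complete proofs of Lemma~\ref{lem:1} and Proposition~\ref{prop:1} are in the Appendix. They take a few lines each and use nothing from Section~\ref{sec:implications}.

The tools are standard. The recursion (\ref{eq:rec}) appears in \citet{SMKBB:2005} and in the last step of Huang's proof, and summing it against a test function gives the Stein identity used by \citet{DG:2016}. The function $U_m$ is the stop-loss transform \citep[see][Section 3.A]{SS:2007}. The formula for $L_m-U_m$ is put--call parity, and it is classical that the increments of $L_m$ give the distribution function. Our contribution is to bound the product $L_mU_m$, in such a way that $\lambda$ cancels.

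\section{Practical implications}
\label{sec:implications}

Since $Y=0$ almost surely when $\mu=0$, we fix $\mu>0$ in this section. Write $k=\floor{\mu}$ and $c=\ceil{\mu}$. By Proposition~\ref{prop:1}, $p_k$ and $p_c$ have positive limits and every other $p_y$ tends to zero.

\subsection{Rates of convergence}

\citet[Section 3]{Huang:2020} left the speed of convergence for future work. Let $d$ be the total variation distance between the law of $Y$ and its limit, and put $r=c/(c+1)$. We show that $d$ has exact order $r^{\nu/2}$ for integer $\mu$, and exact order $r^\nu$ otherwise. Take $\nu\ge1$, and note that $p_{c-1}p_{c+1}=r^\nu p_c^2$ by (\ref{eq:rec}).

If $\mu$ is an integer, then $d=P(Y\ne c)$ and $L_c=U_c$. The arithmetic--geometric mean inequality and Lemma~\ref{lem:1} give
\[
2p_c\, r^{\nu/2} \le p_{c-1}+p_{c+1} \le d \le L_c+U_c \le 2\sqrt{c(c+1)}\; r^{\nu/2} \ .
\]

If $\mu$ is not an integer, then $U_k\ge\Delta$ and $L_c\ge1-\Delta$, so Lemma~\ref{lem:1} gives $L_k\le\varepsilon_k/\Delta$ and $U_c\le\varepsilon_c/(1-\Delta)$. The variable $Y'=Y+(k-Y)_+-(Y-c)_+$ takes only the values $k$ and $c$, and satisfies
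\[
P(Y'\neq Y)\le L_k+U_c \quad\text{and}\quad P(Y'=c)=E(Y')-k=\Delta+L_k-U_c \ .
\]
Hence $d\le L_k+U_c+|L_k-U_c|=2\max(L_k,U_c)$. As $\varepsilon_k\le\varepsilon_c$, we obtain
\[
\frac{p_c^2}{p_k}\, r^\nu = p_{c+1} \le d \le \frac{2c(c+1)}{\min(\Delta,1-\Delta)}\; r^\nu \ .
\]
In both cases the coefficient on the left has a positive limit, which proves the claim.

\subsection{Locating the rate parameter}

The bounds on $\lambda$ in \citet[Lemmas 1 and 2]{Huang:2020} are useful for computing $\lambda(\mu,\nu)$. They can now be read off from Proposition~\ref{prop:1} and (\ref{eq:rec}). For integer $\mu$,
\[
\frac{\lambda}{\mu^\nu}=\frac{p_\mu}{p_{\mu-1}}\to\infty \quad\text{and}\quad \frac{\lambda}{(\mu+1)^\nu}=\frac{p_{\mu+1}}{p_\mu}\to0 \ .
\]
For non-integer $\mu$ we have $\lambda/c^\nu=p_c/p_k\to\Delta/(1-\Delta)$, so that $\Delta c^\nu<\lambda<c^\nu/(1-\Delta)$ for all large $\nu$. Since $\mu<c<\mu+1$, again $\lambda/\mu^\nu\to\infty$ and $\lambda/(\mu+1)^\nu\to0$.

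\subsection{Limiting variance and kernel smoothing}

The CMP kernel smoother of \citet{HSF:2020} relies on the variance tending to zero at integer means. To pass from Proposition~\ref{prop:1} to the variance, we need to control the upper tail. For $\nu\ge2$, the recursion (\ref{eq:rec}) gives
\[
\sum_{y>c} y^2p_y=\lambda\sum_{y>c}y^{2-\nu}p_{y-1}\le\lambda(c+1)^{2-\nu}=(c+1)^2\,\frac{p_{c+1}}{p_c}\to0 \ .
\]
The finitely many other terms of $E(Y^2)$ converge by Proposition~\ref{prop:1}, so ${\rm Var}(Y)\to\Delta(1-\Delta)$. This is the least possible value, because every integer-valued $X$ with mean $\mu$ satisfies ${\rm Var}(X)-\Delta(1-\Delta)=E[(X-k)(X-k-1)]\ge0$.

\section{Conclusion}

Whatever its rate, a CMP distribution with large $\nu$ cannot have both an appreciable shortfall and an appreciable excess at a given integer. Once the mean is fixed, this fact determines the limiting distribution, and its quantitative form gives the correct order of convergence. Since only the ratios of successive probabilities enter, the same argument may be useful for checking whether other count families can be arbitrarily underdispersed.

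\appendix

\section{Proof of Lemma~\ref{lem:1}}

Using (\ref{eq:rec}), the assumption $\nu\ge1$, and $\sum_y p_y=1$, we have
\begin{align*}
\lambda L_m &\le m\sum_{y=1}^{m}\lambda\, p_{y-1} = m\sum_{y=1}^{m}y^\nu p_y \le m^{\nu+1} \ , \\
U_m &\le \sum_{y>m}y\,p_y = \lambda\sum_{y>m}y^{1-\nu}p_{y-1} \le \lambda\,(m+1)^{1-\nu} \ .
\end{align*}
Therefore $L_mU_m\le\lambda L_m(m+1)^{1-\nu}\le m^{\nu+1}(m+1)^{1-\nu}=\varepsilon_m$. \qed

\section{Proof of Proposition~\ref{prop:1}}

Fix an integer $m\ge0$. By Lemma~\ref{lem:1}, $0\le\min(L_m,U_m)\le\sqrt{\varepsilon_m}\to0$ as $\nu\to\infty$. Since $L_m-U_m=E(m-Y)=m-\mu$, it follows that
\[
L_m=(m-\mu)_+ +\min(L_m,U_m)\to(m-\mu)_+ \ .
\]
As $Y$ is integer-valued, $(m+1-Y)_+-(m-Y)_+$ is the indicator of $\{Y\le m\}$. Hence
\[
P(Y\le m)=L_{m+1}-L_m\to(m+1-\mu)_+-(m-\mu)_+=
\begin{cases}
0, & m<\floor{\mu},\\
1-\Delta, & m=\floor{\mu},\\
1, & m>\floor{\mu}.
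\end{cases}
\]
So $P(Y=\floor{\mu})\to1-\Delta$ and $P(Y=\floor{\mu}+1)\to\Delta$. This gives (i) when $\Delta=0$ and (ii) when $\Delta>0$. \qed

\begin{thebibliography}{8}

\bibitem[Daly and Gaunt(2016)]{DG:2016}
Daly, F. and Gaunt, R. E. (2016). The Conway--Maxwell--Poisson distribution: distributional theory and approximation. \emph{ALEA} \textbf{13}, 635--658. arXiv:1503.07012.

\bibitem[Durnford et~al.(2018)]{DAG:2018}
Durnford, D., Arnaud, Q. and Gerbier, G. (2018). Novel approach to assess the impact of the Fano factor on the sensitivity of low-mass dark matter experiments. \emph{Physical Review D} \textbf{98}, 103013. arXiv:1808.06967.

\bibitem[Huang(2017)]{Huang:2017}
Huang, A. (2017). Mean-parametrized Conway--Maxwell--Poisson regression models for dispersed counts. \emph{Statistical Modelling} \textbf{17}, 359--380.

\bibitem[Huang(2020)]{Huang:2020}
Huang, A. (2020). On arbitrarily underdispersed Conway--Maxwell--Poisson distributions. arXiv:2011.07503.

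\bibitem[Huang(2023)]{Huang:2023}
Huang, A. (2023). On arbitrarily underdispersed discrete distributions. \emph{The American Statistician} \textbf{77}, 29--34.

\bibitem[Huang et~al.(2020)]{HSF:2020}
Huang, A., Sippel, L. and Fung, T. (2020). Consistent second-order discrete kernel smoothing using dispersed Conway--Maxwell--Poisson kernels. arXiv:2010.03302.

\bibitem[Shaked and Shanthikumar(2007)]{SS:2007}
Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. New York: Springer.

\bibitem[Shmueli et~al.(2005)]{SMKBB:2005}
Shmueli, G., Minka, T. P., Kadane, J. B., Borle, S. and Boatwright, P. (2005). A useful distribution for fitting discrete data: revival of the Conway--Maxwell--Poisson distribution. \emph{Journal of the Royal Statistical Society, Series C} \textbf{54}, 127--142.

\end{thebibliography}

\end{document}
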